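\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mcz}{\mathcal{Z}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\p}{\partial}
\newcommand{\D}{\Delta}
\newcommand{\lb}{\overline{l}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\sumj}{\sum_{j=1}^{n}}
\newcommand{\tes}{\hat{\theta}_{n}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

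\title[Local asymptotics for skewed stable OU process]
{A short proof of the local asymptotics for the skewed stable Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an Ornstein-Uhlenbeck process with skewed stable noise, sampled at high frequency on a fixed interval, Kawamo and Masuda obtained uniform local asymptotic mixed normality, the equivalence of the exact and Euler-type likelihood estimators, and their maximal concentration. We give a short and self-contained proof of their theorem. In the coordinates of the underlying autoregression, the observed information has no divergent terms, and the non-diagonal rate matrix enters only through an asymptotically linear change of variables. The Euler-type quasi-likelihood needs no separate analysis, because it equals the exact likelihood after the parameter is moved by the order of the sampling step.
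\end{abstract}

\maketitle

\section{Introduction}

Suppose that the solution of
\begin{equation}\label{sde}
dY_t=(\mu-\lam Y_t)dt+\sig dJ_t,\qquad Y_0=y_0\in\R,
\end{equation}
is observed at the times $t_j=jh$, $0\le j\le n$, where $h=T/n$ and $T>0$ does not vary with $n$. The noise $J$ is a stable L\'evy process whose index $\al\in(1,2)$ and skewness $\be\in(-1,1)$ are unknown, as are $\lam$, $\mu$ and $\sig$. Kawamo and Masuda \cite[Theorem 3.1]{KM} showed that this model is uniformly locally asymptotically mixed normal (LAMN), and that both the likelihood and its Euler-type version have asymptotically efficient local maxima. Our objective is a simpler proof of that theorem, based on two observations:
\begin{itemize}
\item The sample is a first-order autoregression with i.i.d.\ stable errors. If we use its slope, its intercept and the logarithm of its error scale as coordinates, the step $h$ disappears from the log-likelihood. The rate matrix then has to be examined only in a deterministic lemma.
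\item The Euler scheme gives the same autoregression with slightly different coefficients. A local maximum of the quasi-likelihood is therefore an explicit function of a local maximum of the likelihood, and lies within $O(h)$ of it.
\end{itemize}

Non-diagonal rates of the present kind were used in \cite{BF} for fractional Gaussian noise, and in \cite{BM}, \cite{CG} and \cite{Mas} for models with symmetric (locally) stable noise. The proof in \cite{KM} extends that of \cite{Mas}, which covers the symmetric Ornstein-Uhlenbeck process. It expands the fifteen second derivatives of the quasi-likelihood one at a time, cancels their divergent logarithmic terms, and checks non-degeneracy through a Schur complement. It then bounds the third derivatives, estimates three derivatives of the gap between the two likelihoods, and concludes by the general theorems of Sweeting \cite{Swe80,Swe83}. None of these steps is needed here. Beyond textbook probability, we quote only the positivity of stable densities and Anderson's inequality.

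Several of our tools are borrowed. For Gaussian linear diffusions it is well known that the Euler estimator is a transform of the exact one; see \cite{WPY}. A logarithmic scale coordinate is used for a related scale-and-roughness problem in \cite{SW}. Lemma \ref{lem:stable} combines a classical rotation of the contour \cite{Zol} with the Fourier argument for non-degeneracy from \cite{DuM} and \cite{Mat}. The splitting of sums into a martingale and a Riemann sum is as in \cite{Mas} and \cite{KM}. The idea of obtaining mixed normality from a change of measure along convergent parameter sequences, with no central limit theorem, is Sweeting's \cite{Swe80}. The concentration bound is of the type found in \cite{Swe83}, and we derive it by the Gaussian averaging familiar from the convolution theorem \cite[Chapter 8]{vdV}.

Section \ref{sec:pre} collects facts on the stable density and writes down the likelihood. Section \ref{sec:main} relates the quasi-likelihood to it and states the theorem, which is proved in Appendix \ref{sec:proof}. Appendix \ref{sec:global} is a supplement showing that the efficient local maximum is in fact the global one.

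\section{Preliminaries}\label{sec:pre}

We write $\theta=(\lam,\mu,\al,\sig,\be)$ and $\Theta_0:=\R^2\times(1,2)\times(0,\infty)\times(-1,1)$. The parameter space $\Theta$ is a bounded convex domain with $\overline\Theta\subset\Theta_0$, and we fix a compact set $K\subset\Theta_0$ whose interior contains $\overline\Theta$. The law of $(J,Y)$ is $P_\theta$, with expectation $E_\theta$. The symbol $\lesssim$ means an inequality up to a constant factor which is uniform in large $n$ and over the compact parameter set under consideration. For matrices, $|\cdot|$ is the operator norm.

\subsection{Skewed stable density}

Put $t_\al:=\tan(\al\pi/2)$. As in \cite{KM}, the noise is parametrized following \cite{Nol}:
\begin{equation}\label{cf}
E_\theta[e^{iuJ_t}]=\exp\big\{-t|u|^\al(1-i\be t_\al\sgn u)-it\be t_\al u\big\}.
\end{equation}
Thus $S_t:=J_t+\be t_\al t$ is strictly stable. The densities $\phi_{\al,\be}$ of $J_1$ and $p_{\al,\be}$ of $S_1$ satisfy $p_{\al,\be}(x)=\phi_{\al,\be}(x-\be t_\al)$. They are smooth in $(x,\al,\be)$ by Fourier inversion, and they vanish nowhere \cite{Sha,Zol}. Adding a location $b$ and a log-scale $\rho$ gives the log-density
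\[
L(x;z):=-\rho+\log p_{\al,\be}\big(e^{-\rho}(x-b)\big),
\]
where $z=(b,\al,\rho,\be)\in\mcz:=\R\times(1,2)\times\R\times(-1,1)$. Let $z_\theta:=(0,\al,0,\be)$, and let
\[
\Sigma(\theta):=\int \p_zL(x;z_\theta)\,\p_zL(x;z_\theta)^\top p_{\al,\be}(x)\,dx
\]
be the Fisher information of this four-parameter family at $z_\theta$.

\begin{lem}\label{lem:stable}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $k\ge0$, uniformly in $x\in\R$ and in $z$ in a compact subset of $\mcz$,
\[
e^{L(x;z)}\lesssim(1+|x|)^{-1-\al},\qquad |\p_xL(x;z)|\lesssim1,\qquad |\p_z^kL(x;z)|\lesssim\log(2+|x|).
\]
\item Under the density $p_{\al,\be}$, the means of $\p_zL(\cdot;z_\theta)$ and $\p_z^2L(\cdot;z_\theta)$ are $0$ and $-\Sigma(\theta)$. The matrix $\Sigma(\theta)$ is continuous in $\theta$ and positive definite.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\omega:=1-i\be t_\al$. For $x\ge1$, Fourier inversion gives
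\[
p_{\al,\be}(x)=x^{-1}q(x^{-\al}),\qquad q(\tau):=\frac1\pi\re\int_0^\infty e^{-iu-\tau\omega u^\al}du .
\]
Locally uniformly in $(\al,\be)$, there is a small $\delta>0$ such that $\re(\omega u^\al)\ge|u|^\al/2$ for $-\delta\le\arg u\le0$. We may therefore integrate along the ray $\arg u=-\delta$ instead. On this ray $e^{-iu}$ decays exponentially, so $q$ is smooth in $(\tau,\al,\be)$ up to and including $\tau=0$. The integral of $u^se^{-iu}$ over the ray is $\Gamma(1+s)e^{-i\pi(1+s)/2}$, whence
\[
q(0)=0,\qquad q'(0)=\pi^{-1}\Gamma(1+\al)(1+\be)\sin(\al\pi/2)>0 .
\]
So $q(\tau)/\tau$ is smooth and positive for $\tau\in[0,1]$, that is,
\[
\log p_{\al,\be}(x)=-(1+\al)\log x+g(x^{-\al},\al,\be),\qquad x\ge1,
\]
with $g$ smooth on $[0,1]\times(1,2)\times(-1,1)$. Repeated application of $x\p_x$ and $\p_\al$ to $x^{-\al}$ yields functions bounded on $[1,\infty)$. Using $p_{\al,\be}(-x)=p_{\al,-\be}(x)$ for the left tail and compactness for $|x|\le1$, we obtain $p_{\al,\be}(x)\lesssim(1+|x|)^{-1-\al}$ and
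\[
|\p_x^j\p_\al^k\p_\be^l\log p_{\al,\be}(x)|\lesssim(1+|x|)^{-j}\log(2+|x|),\qquad j,k,l\ge0 .
\]
This implies (i): on functions of $y=e^{-\rho}(x-b)$, the operators $\p_b$ and $\p_\rho$ act as $-e^{-\rho}\p_y$ and $-y\p_y$, and $1+|y|$ is comparable to $1+|x|$.

(ii) By (i), $\Sigma$ is continuous and we may differentiate
\[
\int e^{iux+L(x;z)}dx=\exp(ibu-e^{\al\rho}\omega u^\al),\qquad u\ge0,
\]
in $z$ under the integral sign. The case $u=0$ gives the two means. If $a^\top\Sigma(\theta)a=0$, then $a^\top\p_zL(\cdot;z_\theta)\equiv0$, so the derivative of $ibu-e^{\al\rho}\omega u^\al$ at $z_\theta$ in the direction $a$ vanishes for all $u>0$. Its real part is $-(a_2\log u+a_3\al)u^\al$, which forces $a_2=a_3=0$. What remains is $i(a_1u+a_4t_\al u^\al)$, which forces $a_1=a_4=0$.
\end{proof}

\subsection{The sampled process as an autoregression}

Let
\[
m:=\mu-\sig\be t_\al,\qquad \eta(x):=\int_0^1e^{-sx}ds,\qquad \sig_h:=\sig\{h\eta(\al\lam h)\}^{1/\al}.
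\]
Equation \eqref{sde} reads $dY_t=(m-\lam Y_t)dt+\sig dS_t$. Solving it over one step, we find that $\D_jY:=Y_{t_j}-Y_{t_{j-1}}$ satisfies, under $P_\theta$,
\[
\ep_j=\ep_j(\theta):=\frac{\D_jY-(m-\lam Y_{t_{j-1}})h\eta(\lam h)}{\sig_h}
=\frac{\sig}{\sig_h}\int_{t_{j-1}}^{t_j}e^{-\lam(t_j-s)}dS_s .
\]
By \eqref{cf}, the characteristic exponent of the integral is that of $S_1$ multiplied by $\int_0^he^{-\al\lam s}ds=(\sig_h/\sig)^\al$. Hence $\ep_j$ has the density $p_{\al,\be}$ and is independent of the past up to time $t_{j-1}$.

\subsection{Exact log-likelihood}

Define the $4\times5$ matrix $X(y)$ by
\[
X(y)k:=(k_2-yk_1,\,k_3,\,k_4,\,k_5),\qquad k\in\R^5,
\]
and put $X_j:=X(Y_{t_{j-1}})$. In terms of the \emph{autoregressive coordinates}
\[
\gamma_n(\theta):=\big(\lam h\eta(\lam h),\ mh\eta(\lam h),\ \al,\ \log\sig_h,\ \be\big),
\]
the log-likelihood of the sample is
\begin{equation}\label{ell}
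\ell_n(\theta)=\sumj L\big(\D_jY;X_j\gamma_n(\theta)\big),\qquad\theta\in\Theta_0 .
\end{equation}
Let $D_n(\theta):=\diag(\sig_h^{-1},\sig_h^{-1},1,1,1)$ and
\begin{align*}
\kappa_n(\theta,\theta')&:=D_n(\theta)\{\gamma_n(\theta')-\gamma_n(\theta)\},\\
G_n(k;\theta)&:=\frac1n\sumj\big\{L(\ep_j;z_\theta+X_jk)-L(\ep_j;z_\theta)\big\}.
\end{align*}
Expressing $\D_jY$ through $\ep_j(\theta)$ in \eqref{ell} and using the location-scale form of $L$, we get the identity
\begin{equation}\label{ratio}
\ell_n(\theta')-\ell_n(\theta)=nG_n\big(\kappa_n(\theta,\theta');\theta\big),\qquad\theta,\theta'\in\Theta_0 .
\end{equation}

\section{Local asymptotics}\label{sec:main}

\subsection{Euler-type quasi-likelihood as a reparametrization}

With $\xi_h(\al):=(1-h^{1-1/\al})t_\al$, the quasi-likelihood of \cite{KM} is
\[
\HH_n(\theta):=\sumj\log\left\{\frac1{\sig h^{1/\al}}\,\phi_{\al,\be}\left(\frac{\D_jY-(\mu-\lam Y_{t_{j-1}})h}{\sig h^{1/\al}}-\be\xi_h(\al)\right)\right\},\qquad\theta\in\Theta_0 .
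\]
Since $(\lam,m,\al,\sig,\be)$ is a smooth coordinate system on $\Theta_0$, we can define $\Psi_n:\Theta_0\to\Theta_0$ in these coordinates by
\[
(\lam,m,\al,\sig,\be)\longmapsto\big(\lam\eta(\lam h),\ m\eta(\lam h),\ \al,\ \sig\eta(\al\lam h)^{1/\al},\ \be\big).
\]

\begin{lem}\label{lem:euler}
We have $\ell_n=\HH_n\circ\Psi_n$ and $\sup_{\theta\in K}|\Psi_n(\theta)-\theta|\lesssim h$. Moreover, $\Psi_n$ sends each local maximum of $\ell_n$ to a local maximum of $\HH_n$.
\end{lem}

\begin{proof}
Because $\phi_{\al,\be}(x)=p_{\al,\be}(x+\be t_\al)$, the function $\HH_n$ is given by \eqref{ell} with $\gamma_n(\theta)$ replaced by $(\lam h,mh,\al,\log(\sig h^{1/\al}),\be)$. This is the first claim. The second follows from $\eta(x)=1+O(x)$. In the order $(\lam,\al,\be,m,\sig)$, the Jacobian matrix of $\Psi_n$ is triangular with the positive diagonal entries $e^{-\lam h}$, $1$, $1$, $\eta(\lam h)$, $\eta(\al\lam h)^{1/\al}$. So $\Psi_n$ is an open map, which gives the last claim.
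\end{proof}

\subsection{Rate matrix and further notation}

A subscript $u$ indicates uniformity in $\theta\in\overline\Theta$. Thus $\zeta_n(\theta)\cip_u0$ means that $\sup_\theta P_\theta[|\zeta_n(\theta)|>\delta]\to0$ for all $\delta>0$, and $\zeta_n(\theta)=O_{u,p}(1)$ means that $\limsup_n\sup_\theta P_\theta[|\zeta_n(\theta)|>N]\to0$ as $N\to\infty$. Similarly, $\cil_u$ means that the expectations of each bounded uniformly continuous test function converge uniformly.

Let $\lb:=\log(1/h)$ and $r_n:=\sqrt n\,h^{1-1/\al}$. The rate matrix is
\[
\vp_n(\theta):=\diag\left(\frac1{r_n}I_2,\ \frac{\tilde\vp_n(\theta)}{\sqrt n\,\xi_h(\al)}\right),\qquad
\tilde\vp_n:=\begin{pmatrix}\vp_{33,n}&\vp_{34,n}&0\\ \vp_{43,n}&\vp_{44,n}&0\\0&0&1\end{pmatrix},
\]
where the $\vp_{kl,n}$ are continuous functions on $\overline\Theta$ such that
\begin{equation}\label{rate}
\Phi_n(\theta):=\begin{pmatrix}1&0&0\\ \al^{-2}\lb&\sig^{-1}&0\\0&0&1\end{pmatrix}\tilde\vp_n(\theta)\to_u\Phi(\theta),\qquad\inf_{\theta\in\overline\Theta}|\det\Phi(\theta)|>0 .
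\end{equation}
These are the conditions of \cite[(3.6)]{KM}, except that we need neither differentiability of $\vp_n$ nor positivity of the upper left entry of $\Phi$. They imply that $\Phi$ is continuous and that
\begin{equation}\label{ratebounds}
|\tilde\vp_n|+|\tilde\vp_n^{-1}|\lesssim\lb,\qquad|\vp_n|\to_u0,\qquad|\vp_n^{-1}|\lesssim\sqrt n\,\lb .
\end{equation}
The normalized score and observed information are
\[
\D_n^\star(\theta):=\vp_n(\theta)^\top\p_\theta\ell_n(\theta),\qquad
\mci_n^\star(\theta):=-\vp_n(\theta)^\top\p_\theta^2\ell_n(\theta)\vp_n(\theta).
\]
Finally, let $B(\theta):=\diag(\sig^{-1}I_2,\,t_\al^{-1}\Phi(\theta))$, which is continuous and invertible, and
\begin{equation}\label{info}
\mcg(\theta):=\frac1T\int_0^TX(Y_t)^\top\Sigma(\theta)X(Y_t)\,dt,\qquad
\mci(\theta):=B(\theta)^\top\mcg(\theta)B(\theta).
\end{equation}
Both matrices are continuous functions of $\theta$ and of
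\[
M=(\overline{Y^1},\overline{Y^2}):=\frac1T\int_0^T(Y_t,Y_t^2)\,dt .
\]

\subsection{Main result}

\begin{thm}[{\cite[Theorem 3.1]{KM}}]\label{thm:main}
The matrix $\mci(\theta)$ is $P_\theta$-a.s.\ positive definite. With $F_\theta(\cdot):=E_\theta[N_5(0,\mci(\theta)^{-1})(\cdot)]$ denoting the associated mixed normal law, the following statements hold.
\begin{enumerate}
\item Let $Z\sim N_5(0,I_5)$ be independent of $\mci(\theta)$. Then
\begin{equation}\label{joint}
\big(\mci_n^\star(\theta),\D_n^\star(\theta)\big)\cil_u\big(\mci(\theta),\mci(\theta)^{1/2}Z\big),
\end{equation}
and for all $v\in\R^5$,
\begin{equation}\label{lamn}
\ell_n(\theta+\vp_n(\theta)v)-\ell_n(\theta)-v^\top\D_n^\star(\theta)+\frac12v^\top\mci_n^\star(\theta)v\cip_u0 .
\end{equation}
\item There are $\tes^\star$ and $\tes$ which, with $P_\theta$-probability tending to one uniformly, are local maxima of $\ell_n$ and $\HH_n$ respectively, and which satisfy
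\[
\vp_n(\theta)^{-1}(\tes^\star-\theta)\cil_uF_\theta,\qquad\vp_n(\theta)^{-1}(\tes^\star-\tes)\cip_u0 .
\]
\item If an estimator $\theta_n'$ satisfies $\vp_n(\theta)^{-1}(\theta_n'-\theta)\cil_u\nu_\theta$ for some laws $\nu_\theta$, then $\nu_\theta(A)\le F_\theta(A)$ whenever $\theta\in\Theta$ and $A\subset\R^5$ is a symmetric convex Borel set.
\end{enumerate}
\end{thm}

The proof occupies Appendix \ref{sec:proof}. We add some comments.

\begin{enumerate}[label=\arabic*.]
\item The matrix $\mci(\theta)$ in \eqref{info} is the one in \cite[(A.13)]{KM}. Indeed, let $\psi$, $f$, $g$ be the derivatives of $\log\phi_{\al,\be}(x)$ in $x$, $\al$, $\be$, evaluated at $x=\ep_1-\be t_\al$. Then $-\p_zL(\ep_1;z_\theta)=(\psi,\chi)$ with
\[
\chi=\big(\be(\p_\al t_\al)\psi-f,\ 1+\ep_1\psi,\ t_\al\psi-g\big).
\]
So the upper left, upper right and lower right blocks of $\mci(\theta)$ are
\[
\frac{E_\theta[\psi^2]}{\sig^2}\begin{pmatrix}\overline{Y^2}&-\overline{Y^1}\\-\overline{Y^1}&1\end{pmatrix},\quad
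\begin{pmatrix}-\overline{Y^1}\\1\end{pmatrix}\frac{E_\theta[\psi\chi^\top]\Phi}{\sig t_\al},\quad
\frac{\Phi^\top E_\theta[\chi\chi^\top]\Phi}{t_\al^2},
\]
which are called $U$, $V$ and $W$ there.

\item We take $\tes=\Psi_n(\tes^\star)$, so the second convergence in (2) holds with the non-random bound $O(\lb/\sqrt n)$. This formula also accounts for the downward bias of the Euler-type estimates of $\lam$ and $\sig$ seen in \cite[Section 5]{KM}. For $\lam=1$, $\al=1.01$ and $h=0.2$, the reported mean estimate of $\lam$ is $0.9068$, while $\eta(0.2)\approx0.9063$.

\item As usual for results of Cram\'er type, the proof of (2) locates $\tes^\star$ in a neighborhood of $\theta$. Proposition \ref{prop:global} shows that one may equally take the maximizer of $\ell_n$ over $K$. Then neither $\tes^\star$ nor $\tes$ depends on $\theta$.
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

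\subsection{Outline}

For $\theta\in\overline\Theta$ write $\theta^v:=\theta+\vp_n(\theta)v$, suppressing $n$. If $v$ stays bounded, then $\theta^v\in K$ for large $n$. By \eqref{ratio},
\begin{equation}\label{comp}
\Lambda_n(v;\theta):=\ell_n(\theta^v)-\ell_n(\theta)=nG_n\left(\frac{w_n(v;\theta)}{\sqrt n};\theta\right),\quad
w_n(v;\theta):=\sqrt n\,\kappa_n(\theta,\theta^v).
\end{equation}
Section \ref{sec:G} shows that $G_n$ is asymptotically quadratic, and Section \ref{sec:w} that $w_n$ is asymptotically linear. The three parts of the theorem are then deduced in turn.

Uniformity will be handled by two elementary facts about real functions $g_n$ and $g$ on a compact parameter set.
\begin{enumerate}[label=(\alph*)]
\item If $g_n(\theta_n)\to g(\theta)$ whenever $\theta_n\to\theta$, then $g_n\to g$ uniformly. So a uniform limit may be proved by working under $P_{\theta_n}$ for an arbitrary convergent sequence $(\theta_n)$.
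\item The converse holds if the $g_n$ are continuous. By Scheff\'e's lemma, this applies to $g_n(\theta)=E_\theta[f(R_n(\theta))]$ when $f$ is bounded and continuous and $R_n(\theta)$ is a function of the sample that is continuous in $\theta$. For such $R_n$, the convergence $R_n(\theta)\cil_u\nu_\theta$ thus implies $R_n(\theta_n)\cil\nu_\theta$ under $P_{\theta_n}$ whenever $\theta_n\to\theta$.
\end{enumerate}

\subsection{Observed information in autoregressive coordinates}\label{sec:G}

Let $Y^*:=\sup_{t\le T}|Y_t|$ and $M_n:=n^{-1}\sumj(Y_{t_{j-1}},Y_{t_{j-1}}^2)$.

\begin{lem}\label{lem:G}
The matrix $\mcg(\theta)$, and hence $\mci(\theta)$, is a.s.\ positive definite. With uniformity over all of $K$, we have $Y^*=O_{u,p}(1)$, $M_n-M\cip_u0$, and, for any sequence $\delta_n\to0$,
\[
\sqrt n\,\p_kG_n(0;\theta)=O_{u,p}(1),\qquad
\sup_{|k|\le\delta_n}\big|\p_k^2G_n(k;\theta)+\mcg(\theta)\big|\cip_u0 .
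\]
\end{lem}

\begin{proof}
If $k^\top\mcg(\theta)k=0$, then $X(Y_t)k=0$ for almost every $t$, since $\Sigma(\theta)$ is positive definite. That is, $k_3=k_4=k_5=0$ and $k_2=k_1Y_t$. Almost surely $Y$ has a jump in $(0,T)$, and then this forces $k=0$.

Fix $s>1$ smaller than every value of $\al$ on $K$. By Lemma \ref{lem:stable}(i), the martingale $S$ has $E_\theta[|S_T|^s]\lesssim1$. The inequalities of Doob and Gronwall give $E_\theta[Y^*]\lesssim1$. From the equation for $Y$ and the scaling of $S$, it follows that $E_\theta|Y_t-Y_{t_{j-1}}|\lesssim h+h^{1/\al}$ for $t\in[t_{j-1},t_j]$. Therefore
\[
|M_n-M|\lesssim(1+Y^*)\sumj\int_{t_{j-1}}^{t_j}|Y_t-Y_{t_{j-1}}|\,dt\cip_u0 ,
\]
and consequently $\mcg_n:=n^{-1}\sumj X_j^\top\Sigma(\theta)X_j$ satisfies $\mcg_n-\mcg(\theta)\cip_u0$. Next,
\begin{align*}
\p_kG_n(0;\theta)&=\frac1n\sumj X_j^\top\p_zL(\ep_j;z_\theta),\\
\p_k^2G_n(0;\theta)+\mcg_n&=\frac1n\sumj X_j^\top\big\{\p_z^2L(\ep_j;z_\theta)+\Sigma(\theta)\big\}X_j .
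\end{align*}
On the event $\{Y^*\le N\}$, whose probability is uniformly close to one for large $N$, we may multiply the $j$th summands by the indicator of $\{|Y_{t_{j-1}}|\le N\}$. By Lemma \ref{lem:stable} they then become martingale differences with bounded second moments. So both averages are $O_{u,p}(n^{-1/2})$. On the same event, for large $n$ and $|k|\le\delta_n$, the points $z_\theta+X_jk$ lie in a fixed compact subset of $\mcz$. Lemma \ref{lem:stable}(i) then gives
\[
|\p_k^2G_n(k;\theta)-\p_k^2G_n(0;\theta)|\lesssim\delta_n(1+N)^3\,\frac1n\sumj\log(2+|\ep_j|),
\]
and the expectation of the right-hand side tends to zero uniformly.
\end{proof}

\subsection{Linearization by the rate matrix}\label{sec:w}

\begin{lem}\label{lem:w}
For each $c>0$,
\[
\sup_{|v|\le c}\Big(|\p_vw_n(v;\theta)-B(\theta)|+|\p_v^2w_n(v;\theta)|+|D_n(\theta)D_n(\theta^v)^{-1}-I_5|\Big)\to_u0 .
\]
\end{lem}

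\begin{proof}
Write $\theta^v=(\lam',\mu',\al',\sig',\be')$. On $K$, the functions $\eta(\lam h)-1$ and $\eta(\al\lam h)^{1/\al}-1$ are $O(h)$, and so are their derivatives. Since $r_n\le\sqrt n$, replacing $\eta$ by $1$ changes the first two derivatives of $w_n$ by only $O(\sqrt n\,h)$. After this replacement,
\[
w_n(v;\theta)=\begin{pmatrix}
v_1/\sig\\
v_2/\sig-r_n(\sig'\be't_{\al'}-\sig\be t_\al)/\sig\\
\sqrt n\,(\al'-\al)\\
\sqrt n\,\{\log(\sig'/\sig)-\lb\,(1/\al'-1/\al)\}\\
\sqrt n\,(\be'-\be)
\end{pmatrix}.
\]
By \eqref{ratebounds}, $(\al',\sig',\be')$ is an affine function of $v$ with slope $O(\lb/\sqrt n)$. Hence the term containing $r_n$ has first and second derivatives of order $r_n\lb/\sqrt n=h^{1-1/\al}\,\lb\to_u0$. For the same reason, the last three components have second derivatives of order $\lb^{\,3}/\sqrt n$. These components depend only on $(v_3,v_4,v_5)$, and their Jacobian matrix at $v=0$ is exactly $\xi_h(\al)^{-1}\Phi_n(\theta)$, which tends uniformly to $t_\al^{-1}\Phi(\theta)$.

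This proves the claims about $w_n$. As $w_n(0;\theta)=0$, they imply that $\kappa_n(\theta,\theta^v)=O(n^{-1/2})$. The fourth component of this vector is $\log\{\sig_h(\theta^v)/\sig_h(\theta)\}$, so the claim about $D_n$ follows.
\end{proof}

Now apply the chain rule to \eqref{comp}:
\begin{align*}
\p_v\Lambda_n&=(\p_vw_n)^\top\sqrt n\,\p_kG_n,\\
\p_v^2\Lambda_n&=(\p_vw_n)^\top(\p_k^2G_n)\,\p_vw_n+\sum_{i=1}^5\sqrt n\,(\p_{k_i}G_n)\,\p_v^2w_{n,i}.
\end{align*}
For $|v|\le c$ the argument of $G_n$ is $O(n^{-1/2})$, and on this range $\sqrt n\,\p_kG_n=O_{u,p}(1)$ by Lemma \ref{lem:G}. The two lemmas thus yield, for each $c>0$,
\begin{equation}\label{key}
\D_n^\star(\theta)=\p_v\Lambda_n(0;\theta)=O_{u,p}(1),\qquad
\sup_{|v|\le c}\big|\p_v^2\Lambda_n(v;\theta)+\mci(\theta)\big|\cip_u0 .
\end{equation}
In particular $\mci_n^\star(\theta)-\mci(\theta)\cip_u0$, and \eqref{lamn} follows from Taylor's formula.

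\subsection{Joint limit of score and information}\label{sec:joint}

Let $\theta_n\to\theta$ in $\overline\Theta$ and $v\in\R^5$. Denote by $P_n$ and $Q_n^v$ the laws of the sample under $\theta_n$ and $\theta_n^v$. Then $dQ_n^v/dP_n=e^{\Lambda_n}$, where $\Lambda_n=\Lambda_n(v;\theta_n)$. Exchanging the two parameters in \eqref{ratio} gives $-\Lambda_n=nG_n(\kappa_n(\theta_n^v,\theta_n);\theta_n^v)$, and by Lemma \ref{lem:w},
\[
\kappa_n(\theta_n^v,\theta_n)=-D_n(\theta_n^v)D_n(\theta_n)^{-1}\kappa_n(\theta_n,\theta_n^v)=O(n^{-1/2}).
\]
Lemma \ref{lem:G}, applied at $\theta_n^v\in K$, shows that $\Lambda_n$ is tight under $Q_n^v$. Since
\[
\int_{\{\Lambda_n>N\}}e^{\Lambda_n}dP_n=Q_n^v[\Lambda_n>N],
\]
the variables $e^{\Lambda_n}$ are uniformly integrable under $P_n$.

Let $R_n$ be any statistics that are tight under $P_n$. Every subsequence has a further subsequence along which $(R_n,M_n,\D_n^\star(\theta_n))$ converges in law under $P_n$, say to $(R,M,\D)$. By Lemma \ref{lem:G} and fact (b) on $K$, the limit $M$ has the law that $M$ has under $P_\theta$. Jointly with these variables, $\mci(\theta_n)$ and $\mci_n^\star(\theta_n)$ converge to the positive definite matrix $\mci$ formed from $(\theta,M)$ as in \eqref{info}. By \eqref{lamn} and uniform integrability, along the subsequence,
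\begin{equation}\label{third}
\int f(R_n)\,dQ_n^v\to E\left[f(R)\,e^{v^\top\D-v^\top\mci v/2}\right]
\end{equation}
for all $v\in\R^5$ and all bounded continuous $f$. (This is Le Cam's third lemma.)

Take $R_n=M_n$. Since $\theta_n^v\to\theta$, fact (b) shows that the left-hand side of \eqref{third} also tends to $E[f(M)]$. Therefore, for each $v$,
\begin{equation}\label{laplace}
E\left[e^{v^\top\D-v^\top\mci v/2}\,\middle|\,M\right]=1\quad\text{a.s.}
\end{equation}
So the conditional law of $\D$ given $M$ has the Laplace transform of $N_5(0,\mci)$. All subsequential limits of $(\mci_n^\star(\theta_n),\D_n^\star(\theta_n))$ thus have the law of $(\mci,\mci^{1/2}Z)$. Fact (a) gives \eqref{joint}, and part (1) is proved.

\subsection{Local maxima}\label{sec:max}

Choose $c_n\to\infty$ so slowly that \eqref{key} remains true with $c=c_n$, and that $\theta^v\in K$ for all $\theta\in\overline\Theta$ and $|v|\le c_n$. Let $\hat v_n$ be a measurable maximizer of $\Lambda_n(\cdot;\theta)$ on the ball $\{|v|\le c_n\}$, and set
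\[
\tes^\star:=\theta+\vp_n(\theta)\hat v_n,\qquad\tes:=\Psi_n(\tes^\star).
\]
We argue along $\theta_n\to\theta$, under $P_{\theta_n}$. The smallest eigenvalue $e_n$ of $\mci(\theta_n)$ converges in law to a positive variable. Hence, with probability tending to one, $-\p_v^2\Lambda_n\ge(e_n/2)I_5$ on the whole ball, and then
\[
0\le\Lambda_n(\hat v_n;\theta_n)\le|\D_n^\star(\theta_n)|\,|\hat v_n|-\frac{e_n}4|\hat v_n|^2 .
\]
It follows that $\hat v_n=O_p(1)$. So, with probability tending to one, $\hat v_n$ is an interior point of the ball, $\tes^\star$ is a local maximum of $\ell_n$, and by \eqref{key},
\[
0=\p_v\Lambda_n(\hat v_n;\theta_n)=\D_n^\star(\theta_n)-\mci_n^\star(\theta_n)\hat v_n+o_p(1).
\]
Section \ref{sec:joint} now gives $\hat v_n\cil\mci^{-1/2}Z\sim F_\theta$, and fact (a) makes these conclusions uniform. By Lemma \ref{lem:euler} and \eqref{ratebounds}, $\tes$ is a local maximum of $\HH_n$ whenever $\tes^\star$ is one of $\ell_n$, and
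\[
|\vp_n(\theta)^{-1}(\tes^\star-\tes)|\lesssim\sqrt n\,\lb\,h\to0 .
\]
This proves part (2).

\subsection{Maximal concentration}

Fix $\theta\in\Theta$, and use Section \ref{sec:joint} with $\theta_n\equiv\theta$ and $R_n=\vp_n(\theta)^{-1}(\theta_n'-\theta)$. For fixed $v$ and large $n$ we have $\theta^v\in\Theta$. Since $\p_vw_n(v;\theta)=\sqrt n\,D_n(\theta)\,\p_\theta\gamma_n(\theta^v)\,\vp_n(\theta)$, Lemma \ref{lem:w} and the continuity of $B$ give
\[
\vp_n(\theta)^{-1}\vp_n(\theta^v)=\{\p_vw_n(v;\theta)\}^{-1}D_n(\theta)D_n(\theta^v)^{-1}(\p_vw_n)(0;\theta^v)\to I_5 .
\]
By fact (b), $\vp_n(\theta^v)^{-1}(\theta_n'-\theta^v)\cil\nu_\theta$ under $Q_n^v$. Hence the same is true of $R_n-v=\vp_n(\theta)^{-1}(\theta_n'-\theta^v)$. Comparing with \eqref{third}, we obtain
\[
\nu_\theta(A)=E\left[1_A(R-v)\,e^{v^\top\D-v^\top\mci v/2}\right],\qquad v\in\R^5,
\]
for every Borel set $A$, because the two sides are measures that agree on bounded continuous functions.

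We average this identity over $v\sim N_5(0,\tau^{-1}I_5)$, where $\tau>0$. With $\mci_\tau:=\mci+\tau I_5$, completing the square gives
\[
e^{v^\top\D-v^\top\mci v/2}\,N_5(0,\tau^{-1}I_5)(dv)=C_\tau\,N_5(\mci_\tau^{-1}\D,\mci_\tau^{-1})(dv).
\]
The total mass $C_\tau$ satisfies $E[C_\tau\,|\,M]=1$ by \eqref{laplace}. Anderson's inequality \cite{And} states that $N_5(x,V)(A)\le N_5(0,V)(A)$ for all $x\in\R^5$, all positive definite $V$ and all symmetric convex $A$. For such $A$, therefore,
\[
\nu_\theta(A)=E\big[C_\tau\,N_5(R-\mci_\tau^{-1}\D,\mci_\tau^{-1})(A)\big]
\le E\big[C_\tau\,N_5(0,\mci_\tau^{-1})(A)\big]=E\big[N_5(0,\mci_\tau^{-1})(A)\big].
\]
As $\tau\downarrow0$, the law $N_5(0,\mci_\tau^{-1})$ tends a.s.\ to $N_5(0,\mci^{-1})$ in total variation. So the right-hand side tends to $F_\theta(A)$. This proves part (3) and completes the proof of Theorem \ref{thm:main}. \qed

\section{The global maximum}\label{sec:global}

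\begin{prop}\label{prop:global}
Let $\tilde\theta_n$ be a measurable maximizer of $\ell_n$ over $K$, and let $\tes^\star$ be as in Section \ref{sec:max}. Then $P_\theta[\tilde\theta_n=\tes^\star]\to_u1$.
\end{prop}

\begin{proof}
We work under $P_{\theta_n}$ with $\theta_n\to\theta$ in $\overline\Theta$. Put $\tilde k:=\kappa_n(\theta_n,\tilde\theta_n)$, so that $G_n(\tilde k;\theta_n)\ge0$. We first show that $\tilde k\cip0$, by Wald's consistency argument \cite[Section 5.2]{vdV}.

Uniformly on $K$, the first two components of $\gamma_n$ are $O(h)$, and $h/\sig_h\to0$. Hence both $(\tilde k_1,\tilde k_2)$ and $e^{-\tilde k_4}(\tilde k_1,\tilde k_2)$ tend to zero. Since $\p_x\log p_{\al,\be}$ is bounded and $Y^*=O_p(1)$, replacing $\tilde k_1$ and $\tilde k_2$ by zero changes $G_n$ by $o_p(1)$. With $\bar L_n(z):=n^{-1}\sumj L(\ep_j;z)$ and $\tilde z:=(0,\tilde\al_n,\tilde k_4,\tilde\be_n)$, this means that
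\begin{equation}\label{wald}
\bar L_n(\tilde z)\ge\bar L_n(z_{\theta_n})-o_p(1).
\end{equation}
The bound $p_{\al,\be}(x)\lesssim\min(1,x^{-2})$ gives, for a constant $C$,
\[
\bar L_n(\tilde z)\le C-|\tilde k_4|+\frac2n\sumj\big|\log|\ep_j|\big|=-|\tilde k_4|+O_p(1).
\]
The right-hand side of \eqref{wald} is $O_p(1)$, so $\tilde k_4=O_p(1)$.

For each $z$, Chebyshev's inequality and dominated convergence give $\bar L_n(z)\cip\int L(x;z)p_{\al,\be}(x)dx$. The convergence is uniform on compact sets, because $\p_z\bar L_n$ is locally uniformly $O_p(1)$ by Lemma \ref{lem:stable}(i). The limit is continuous. By Jensen's inequality it is maximal only at $z_\theta$, since different values of $z$ give different characteristic functions. Thus \eqref{wald} implies $\tilde z\cip z_\theta$, and so $\tilde k\cip0$.

Lemma \ref{lem:G} now gives
\[
0\le G_n(\tilde k;\theta_n)=O_p(n^{-1/2})|\tilde k|-\frac12\tilde k^\top\{\mcg(\theta_n)+o_p(1)\}\tilde k .
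\]
As $\mcg(\theta_n)^{-1}=O_p(1)$, we get $\sqrt n\,\tilde k=O_p(1)$. Fix $N>0$ and write $B=B(\theta)$. By Lemma \ref{lem:w}, for large $n$ and all $|w|\le N$, the map $v\mapsto v-B^{-1}\{w_n(v;\theta_n)-w\}$ is a contraction of the ball $\{|v|\le2|B^{-1}|N\}$ into itself. So $w_n(v;\theta_n)=w$ has a solution in that ball. The map $\gamma_n$ is injective, since its first component $1-e^{-\lam h}$ determines $\lam$ and the others then determine the remaining parameters. Taking $w=\sqrt n\,\tilde k$, we conclude that $\tilde v_n:=\vp_n(\theta_n)^{-1}(\tilde\theta_n-\theta_n)=O_p(1)$.

With probability tending to one, $\tilde v_n$ therefore maximizes $\Lambda_n(\cdot;\theta_n)$ on $\{|v|\le c_n\}$, and this function is strictly concave there. In that case $\tilde v_n=\hat v_n$, and fact (a) finishes the proof.
\end{proof}

\end{document}
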